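# Sharp Gap-Dependent Regret for Hybrid Reinforcement Learning in Tabular MDPs with Shifted Transition Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much offline data from a shifted source can reduce gap-dependent regret in a tabular MDP with $S$ states, $A$ actions and horizon $H$. The learner has $N$ source transitions per state–action pair and knows that the source and target kernels are within $\nu$ in $\ell_1$. Existing bounds subtract a bandit-style saving at each pair and differ by powers of $H$. We show that, for gaps at least $\Delta$ and unique optimal actions, the optimal regret over $K\to\infty$ episodes is governed by
$$\theta=\frac{H\nu}{\Delta}+\frac{H^2\log K}{N\Delta^2}.$$
For $S\ge4H$, and up to universal constants, the worst-case coefficient of $\log K$ is $0$ when $\theta\ll1/H$, is $SH^2\min\{A,H\theta\}/\Delta$ when $1/H\ll\theta\ll1$, and is $SAH^2/\Delta$ when $\theta\gg1$. The middle regime has no counterpart in bandits. We also show that the MIN-UCB-VI algorithm can miss the optimal rate by a factor of order $\min\{A,H\}$.

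## 1 Introduction

Hybrid reinforcement learning (RL) supplements online interaction with previously collected data. These data often come from a simulator or an older system whose dynamics differ from the target. For bandits, Cheung and Lyu (2024) showed that each offline sample of an arm saves a fixed amount of regret, and that the saving disappears once the bias is comparable to the arm's gap.

Recently, Wu et al. (2026) extended this picture to MDPs. Their instance-dependent regret lower bound (their Theorem 7) has the form
$$\sum_{s,a}\left[\frac{H^2\log K}{\Delta(s,a)}-N_{s,a}\,\Delta(s,a)\Big(1-\frac{\tilde\nu(s,a)}{\Delta(s,a)}\Big)_+^2\right],\tag{1}$$
where $\tilde\nu$ is of order $H^2\nu$ for $\nu\le1/H$. Their upper bound for MIN-UCB-VI (their Theorem 2) has the same shape. Its leading term can be $H^2$ times larger, and it gives a saving only when $\nu\lesssim\Delta/H^3$. They suggest that finer clipping and variance arguments would narrow the difference. This raises the following question:

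<p align="center"><em>What is the optimal gap-dependent regret with shifted offline data, and can a sharper analysis of MIN-UCB-VI reach it?</em></p>

Our contributions are as follows.

- We determine the optimal worst-case coefficient of $\log K$ up to universal constants, outside two constant-factor windows of $\theta$ (Table 1). It has two thresholds, a factor $H$ apart. Between them it is linear in the bias and inversely proportional to the offline sample size, until it reaches the purely online rate. No algorithm attains (1) in general.
- We give a closed-form upper bound for every instance, with arbitrary gaps, bias bounds and sample sizes.
- We prove that MIN-UCB-VI exceeds the optimal rate by a factor of order $\min\{A,H\}$ near the first threshold. No improvement of its analysis can close the gap.

| Regime | Upper bound | Lower bound |
|---|---|---|
| $\theta\le c/H$ | $0$ | $0$ |
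| $C/H\le\theta\le c$ | $\mathcal O\big(\frac{SH^2}{\Delta}\min\{A,\kappa H\theta\}\big)$ | $\Omega\big(\frac{SH^2}{\Delta}\min\{A,\kappa H\theta\}\big)$ |
| $\theta\ge C$ | $\mathcal O\big(\frac{SAH^2}{\Delta}\big)$ | $\Omega\big(\frac{SAH^2}{\Delta}\big)$ |

*Table 1: Worst-case coefficient of $\log K$ in the regret. Positive gaps are at least $\Delta$, each state has at most $\kappa$ optimal actions at each stage, and $c,C$ are universal constants.*

The regimes have a simple explanation. The offline data determine one Bellman backup to accuracy about $\theta\Delta$. When $\theta\gg1$, a single transition can overturn a gap, so every action must be tested. When $\theta\ll1$, overturning a gap takes about $1/\theta$ steps of accumulated error. These steps must use optimal actions in a region that optimal policies never visit. An MDP has room for about $\kappa SH\theta$ such stretches, and testing one costs $(H^2/\Delta)\log K$. When $1/\theta\gg H$, no stretch fits into an episode.

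## 2 Related Work

### 2.1 Online and Offline RL

Simchowitz and Jamieson (2019) introduced clipping for gap-dependent regret. Dann et al. (2021) accounted for the regret paid to reach a pair, Xu et al. (2021) studied the cost of ties, and Chen et al. (2025) obtained an $H^2/\Delta$ dependence by variance weighting. Our upper bound borrows the clipping, reaching-cost and variance-weighting ideas. Wang et al. (2022) give gap-dependent bounds for offline RL.

Asymptotically optimal regret is described by the program of Graves and Lai (1997). Algorithms that estimate and solve this program are known (Lattimore and Szepesvári, 2017; Dong and Ma, 2023; Wagenmaker and Foster, 2023). Our algorithm follows that template, and we claim no novelty for it. What is new is the evaluation of the program under shifted data.

### 2.2 Hybrid RL

Xie et al. (2021) and Huang et al. (2025) study hybrid RL without shift. With a generative model, Feng et al. (2019) use a $\nu$-accurate model to discard actions whose gap in that model exceeds order $\nu/(1-\gamma)^2$. Qu et al. (2025) show that a shift of order $\epsilon/H^2$ already removes any worst-case saving in finding an $\epsilon$-optimal policy. Zhang and Sinclair (2026) treat regret under shift in linear mixture MDPs. The closest work is Wu et al. (2026). The tabular results among these place the critical shift at the scale of our first threshold or below. To our knowledge, the second threshold and the rate between the two are new.

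### 2.3 Hybrid Bandits

The saving term in (1) originates with Cheung and Lyu (2024). For bounded $H$ our two thresholds merge, in agreement with their results. The weakness that we find in MIN-UCB-VI resembles the loss from adding per-coordinate bonuses in semi-bandits (Combes et al., 2015).

## 3 Preliminaries

### 3.1 Notations

We write $x=(s,a)$ for a pair, and $pf$ and $\mathbb V_p(f)$ for the mean and variance of $f$ under $p$. The symbols $\mathcal O$ and $\Omega$ hide only universal constants. Positive constants $c_*,C_*$ and $o(1)$ terms, taken as $K\to\infty$, may depend on the instance. We set $1/0=\infty$ and $0\cdot\infty=0$.

### 3.2 Episodic Tabular Markov Decision Processes

The target MDP has a time-homogeneous kernel $p$, a known reward $r(x)\in[0,1]$ and an initial distribution $\rho$. Let $V_h^{p,\pi}$ be the value function of a policy $\pi$, and let $V_h^*,Q_h^*$ be the optimal target values. A first-stage value without an argument is averaged over $\rho$. The gaps are $\Delta_h(s,a)=V^*_h(s)-Q^*_h(s,a)$.

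Let $d_h^\pi(x)$ be the target occupancy at stage $h$, and let $d^\pi(x)=\sum_hd^\pi_h(x)$. The suboptimality of $\pi$ is
$$g(\pi):=V_1^*-V_1^{p,\pi}=\sum_{h,x}d^\pi_h(x)\Delta_h(x).$$
Let $\Pi$ be the set of deterministic Markov policies and $\Pi^*=\{\pi\in\Pi:g(\pi)=0\}$. For a kernel $p'$, let $\Pi(p')\subseteq\Pi$ consist of the policies that are optimal for $p'$ at every stage and state.

### 3.3 Hybrid RL in Tabular MDPs

As in the regret lower bounds of Wu et al. (2026), the learner receives $N_x$ independent samples from a source distribution $q_x$ for each pair $x$. It also knows a bias bound $\nu(x)$. A model $(p',q')$ is *valid* if $\|p'_x-q'_x\|_1\le\nu(x)$ for all $x$, and the true model $(p,q)$ is valid. Gap-dependent regret is of order $\log K$, so we let the sample sizes depend on $K$, with
$$N_x/\log K\to n(x)\in[0,\infty].$$

### 3.4 Regret Minimization

The learner knows $K$, plays policies $\pi^1,\dots,\pi^K$, and incurs $\mathrm{Regret}(K)=\sum_kg(\pi^k)$. An algorithm is *uniformly good* if its expected regret is $o(K^\alpha)$ for every $\alpha>0$ on every valid instance. We write $\overline R$ and $\underline R$ for the upper and lower limits of $\mathbb E[\mathrm{Regret}(K)]/\log K$.

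For $\Delta\in(0,1]$ and an integer $1\le\kappa\le A$, let $\mathcal G(\Delta,\kappa)$ be the class of valid instances in which every positive gap is at least $\Delta$ and every state has at most $\kappa$ optimal actions at each stage. When discussing this class we take $\nu(x)=\nu$ and $n(x)=n$, and put
$$\theta:=\frac{H\nu}{\Delta}+\frac{H^2}{n\Delta^2}.$$

## 4 Algorithm and Theoretical Results

### 4.1 An Algorithm with a Joint Confidence Set

Let $\ell=\log K$, $\xi=\ell^{-1/8}$ and $M=\lceil\log\ell\rceil$, with $K$ large.

**Algorithm 1.**

1. Play each $\pi\in\Pi$ for $\lceil\sqrt\ell\rceil$ episodes. Let $\tilde g(\pi)$ be the best average return minus that of $\pi$. Let $\tilde d^\pi$ be the average visit counts and $\tilde p$ the empirical kernel. Put $\tilde\Pi=\{\pi:\tilde g(\pi)\le2\xi\}$.
2. Keep the first $\bar N_x=\min\{N_x,\lfloor M\ell\rfloor\}$ source samples at each $x$, with empirical kernel $\hat q$.
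3. Choose $\eta\in\{1/M,2/M,\dots,M\}^\Pi$ to minimize $\sum_\pi\eta_\pi\tilde g(\pi)$ subject to
$$\sum_{x,\pi}\eta_\pi\tilde d^\pi(x)\,\mathrm{KL}(\tilde p_x\|p'_x)+\sum_x\frac{\bar N_x}{\ell}\,\mathrm{KL}(\hat q_x\|q'_x)\ge3\tag{2}$$
for all valid $(p',q')$ with $\Pi(p')\not\subseteq\tilde\Pi$. If this is infeasible, take $\eta\equiv1/M$. Play each $\pi$ for $\lceil\eta_\pi\ell\rceil$ episodes. Let $T_x$ and $\hat p$ be the counts and empirical kernel from these episodes.
4. Retain the valid models with
$$Z(p',q'):=\sum_xT_x\,\mathrm{KL}(\hat p_x\|p'_x)+\sum_x\bar N_x\,\mathrm{KL}(\hat q_x\|q'_x)\le2\ell.$$
For the remaining episodes, run UCB1 with the policies in $\bigcup\Pi(p')$ as arms, where the union is over retained models. If no model is retained, use all of $\Pi$.

### 4.2 Instance-Dependent Regret Upper Bounds

For a reachable pair $x$, define its *access gap* $\Gamma(x)$ as the smallest value of $\min\{H,\sum_{j\le h}\Delta_j(x_j)\}$ over all $h$ and all possible target trajectories with $x_h=x$. Thus $\Gamma(x)=0$ exactly when some policy in $\Pi^*$ visits $x$. For $\Gamma(x)>0$, put
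$$\theta(x):=\frac{H\nu(x)}{\Gamma(x)}+\frac{H^2}{n(x)\Gamma(x)^2}.$$
Let $\chi(x)$ count the stages $h$ at which $x$ is reachable and
$$\Delta_h(x)+\Gamma(x)/H\le2000\,\Gamma(x)\theta(x).\tag{3}$$

**Theorem 1.** *On every valid instance, Algorithm 1 satisfies*
$$\overline R\le10^5\sum_{x:\,\Gamma(x)>0}\frac{H^2}{\Gamma(x)}\min\{1,\chi(x)\theta(x)\},$$
*where the sum is over reachable pairs. In particular, the algorithm is uniformly good.*

**Remark 1.** The proof is in Appendix A. The algorithm needs no knowledge of the gaps, and ties are allowed. It enumerates $\Pi$ and its guarantee is asymptotic. Its purpose is to show that the lower bounds of Section 5 are tight.

**Corollary 2.** *On $\mathcal G(\Delta,\kappa)$, Algorithm 1 has $\overline R=\mathcal O(SAH^2/\Delta)$. If $\theta<1/2000$, then*
$$\overline R=\mathcal O\Big(\frac{SH^2}{\Delta}\min\{A,\kappa H\theta\}\Big).$$
*If $\theta<1/(2000H)$, then $\overline R=0$.*

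*Proof.* A positive $\Gamma(x)$ is at least $\Delta$, which gives the first claim. It also gives $\theta(x)\le\theta$ and $\Gamma(x)\theta(x)\le\Delta\theta$. If $\theta<1/2000$, then (3) forces $\Delta_h(x)=0$, so $\sum_x\chi(x)\le\kappa SH$. If $\theta<1/(2000H)$, then (3) never holds. ∎

**Remark 2.** Read with prescribed gaps and arbitrarily large $N$, formula (1) predicts no saving once $\nu\gtrsim\Delta/H^2$. With unique optimal actions and $A\ge H$, a saving in fact persists up to $\nu\asymp\Delta/H$. The construction behind (1) spends the whole of $\tilde\nu$ on one transition, whereas the $\ell_1$ constraint allows a one-step value shift of only order $H\nu$.

## 5 Lower Bound

Throughout this section, $H\ge32$, $S\ge4H$ and $A\ge2$.

### 5.1 Regret Minimization

**Theorem 3 (Instance-Dependent Regret Lower Bound).** *Let $\Delta\le1/16$. In each case below, there is an instance in $\mathcal G(\Delta,\kappa)$ with $q=p$ on which every uniformly good algorithm satisfies the stated bound.*

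1. *If $\theta\ge10^4/H$, then $\underline R=\Omega\big(\frac{SH^2}{\Delta}\min\{A,\kappa H\theta\}\big)$.*
2. *If $\theta\ge616$, then $\underline R=\Omega(SAH^2/\Delta)$.*

**Remark 3.** The proof is in Appendix B. Together with Corollary 2, it gives Table 1. With unrestricted ties ($\kappa=A$), the rate jumps from zero to the online rate at $\theta\asymp1/H$. With unique optimal actions and $A\ge H$, the optimal regret in the middle regime is of order
$$\frac{SH^4\nu\log K}{\Delta^2}+\frac{SH^5\log^2K}{N\Delta^3}.$$
Even for $\nu=0$, formula (1) vanishes at $N\asymp H^2\log K/\Delta^2$, while logarithmic regret remains unavoidable until $N$ is about $H$ times larger.

### 5.2 Suboptimality of MIN-UCB-VI

Let $T$ be the online count of $x$ before episode $k$. Let $\hat p^k$ be the online empirical kernel and $\hat p^{k,\mathrm{hyb}}$ the kernel that pools both data sets. MIN-UCB-VI acts greedily with respect to
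$$Q_h^k(x)=\min\Big\{H,\ r(x)+\hat p^k_xV^k_{h+1}+b^k_h(x),\ r(x)+\hat p^{k,\mathrm{hyb}}_xV^k_{h+1}+b_h^{k,\mathrm{hyb}}(x)\Big\},$$
where $V_h^k(s)=\max_aQ^k_h(s,a)$. With $L=\log(SAKH/\delta)$, its bonuses satisfy
$$b^k_h(x)=c_1\sqrt{\frac{\mathbb V_{\hat p^k_x}(V^k_{h+1})L}{T}}+\frac{c_2HL}{T},\qquad b_h^{k,\mathrm{hyb}}(x)\ge\frac{H\nu N_x}{N_x+T}.$$

**Theorem 4.** *Let $\Delta\le1/(8H)$, $n=\infty$ and $\nu\ge60\Delta/H^2$. There is an instance in $\mathcal G(\Delta,1)$ with $q=p$ on which MIN-UCB-VI, for any fixed $c_1,c_2>0$ and any $\delta\in[1/K,1]$, satisfies*
$$\underline R=\Omega\Big(c_1^2\,\frac{SH^2}{\Delta}\min\{A,H\}\Big).$$

**Remark 4.** The proof is in Appendix C. At $\nu=60\Delta/H^2$ and for large $H$, Corollary 2 gives $\mathcal O(SH^2/\Delta)$ on the whole class. MIN-UCB-VI is therefore worse by a factor of order $\min\{A,H\}$, even with unlimited source data.

## 6 Conclusion

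Shifted offline data reduce gap-dependent regret in two stages. Once the data are accurate to within a gap, suboptimal actions no longer need individual tests. Logarithmic regret disappears only when the data are about $H$ times more accurate. We have determined the rate between these thresholds and shown that MIN-UCB-VI does not attain it. Whether an efficient algorithm attains it with polynomial lower-order terms remains open, as does the rate for $S\ll H$.

## Appendix A. Proof for Instance-Dependent Regret Upper Bound

We begin with three elementary lemmas.

**Lemma 1.** *For distributions $p,p'$, a function $f$ with values in $[0,H]$, and $I=\mathrm{KL}(p\|p')$,*
$$(p'-p)f\le2\sqrt{\mathbb V_p(f)\,I}+HI.$$

*Proof.* Let $u=\sqrt{p'}-\sqrt p$. Then $p'-p=2u\sqrt p+u^2$, and $\sum u^2\le I$ by the Hellinger–KL inequality. Replace $f$ by $f-pf$ and apply Cauchy–Schwarz. ∎

**Lemma 2.** *If distributions satisfy $\tilde p\ge(1-\xi)p$ coordinatewise, then for every $p'$,*
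$$\mathrm{KL}(\tilde p\|p')\ge(1-\xi)\,\mathrm{KL}(p\|p')-\mathrm{ent}(\xi),$$
*where $\mathrm{ent}$ is the binary entropy.*

*Proof.* Write $\tilde p=(1-\xi)p+\xi u$ for a distribution $u$, and split the sum defining $\mathrm{KL}(\tilde p\|p')$ accordingly. Use $\log\tilde p\ge\log((1-\xi)p)$ in the first part and $\log\tilde p\ge\log(\xi u)$ in the second. Then drop $\xi\,\mathrm{KL}(u\|p')\ge0$. ∎

For $\eta\in[0,\infty)^\Pi$, write $\eta(x)=\sum_\pi\eta_\pi d^\pi(x)$. The next lemma is a cost-weighted form of the design argument of Kiefer and Wolfowitz (1960).

**Lemma 3.** *Let $w\ge0$ be supported on reachable pairs with $\Gamma(x)>0$. There is an $\eta$, with $\eta(x)>0$ on the support of $w$, such that*
$$\sum_\pi\eta_\pi g(\pi)=\sum_xw(x),\qquad\sum_{x:\,w(x)>0}\frac{w(x)d^\pi(x)}{\eta(x)}\le g(\pi)\quad\text{for all }\pi\in\Pi\setminus\Pi^*.$$

*Proof.* Maximize $\sum_{w(x)>0}w(x)\log\eta(x)-\sum_\pi\eta_\pi g(\pi)$ over nonnegative $\eta$ supported on $\Pi\setminus\Pi^*$. The objective is finite somewhere and tends to $-\infty$ at infinity, so a maximizer exists. The stated inequalities are its first-order conditions, and they are equalities when $\eta_\pi>0$. Multiplying by $\eta_\pi$ and summing gives the identity. ∎

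Call a valid model $(p',q')$ *confusing* if $p'_x=p_x$ whenever $\Gamma(x)=0$, and $V_1^{p',\pi}\ge V_1^*$ for some $\pi\in\Pi\setminus\Pi^*$. For reachable pairs with $\Gamma(x)>0$, set
$$w(x)=10^5\frac{H^2}{\Gamma(x)}\min\{1,\chi(x)\theta(x)\}.$$
Let $\eta^0$ be the allocation given by Lemma 3. The following lemma is the main step.

**Lemma 4.** *For every confusing model, with $I_x=\mathrm{KL}(p_x\|p'_x)$ and $J_x=\mathrm{KL}(q_x\|q'_x)$,*
$$\sum_x\eta^0(x)I_x+\sum_xn(x)J_x>3.$$

*Proof.* Suppose the sum is at most $3$, and let $\pi$ be as in the definition of a confusing model. Write
$$U_h=V_h^{p',\pi},\qquad e_h(x)=[(p'_x-p_x)U_{h+1}]_+,\qquad\sigma_h^2(x)=\mathbb V_{p_x}(U_{h+1}).$$
All expectations below are under $\pi$ and $p$. By the value-difference identity,
$$G:=\mathbb E\sum_he_h(x_h)\ge V_1^{p',\pi}-V_1^{p,\pi}\ge g(\pi)>0.$$

*Bounding gaps and variances by $G$.* Let $Y_h=\min\{H,\sum_{j\le h}\Delta_j(x_j)\}$ and $Y_0=0$. Then $\Gamma(x_h)\le Y_h$, and
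$$\mathbb E\,\Gamma(x_h)\le\mathbb EY_h\le g(\pi)\le G\quad\text{for every }h.\tag{4}$$
The Bellman equation for $U$ gives $U_h(s_h)-p_{x_h}U_{h+1}\le1+e_h(x_h)$. Hence
$$\sigma_h^2(x_h)\le p_{x_h}U_{h+1}^2-U_h(s_h)^2+2H\big(1+e_h(x_h)\big).$$
Multiply by $Y_h$, sum over $h$ and take expectations. By summation by parts, the first two terms contribute $-\mathbb E\sum_h(Y_h-Y_{h-1})U_h(s_h)^2\le0$. For the last term, use (4) and $Y_h\le H$. This gives
$$\mathbb E\sum_h\Gamma(x_h)\sigma_h^2(x_h)\le4H^2G.\tag{5}$$

*Clipping.* Define
$$a_h(x)=\Delta_h(x)+\frac{\Gamma(x)}{H}+\frac{\Gamma(x)\sigma_h^2(x)}{H^2}.$$
By (4) and (5), $\mathbb E\sum_ha_h(x_h)\le6G$. Call $(h,x)$ *active* if $d_h^\pi(x)>0$ and $e_h(x)>a_h(x)/12$. Let $G_x$ be the sum of $d_h^\pi(x)e_h(x)$ over the active stages of $x$. Then
$$\sum_xG_x\ge G/2.\tag{6}$$

*Two bounds at an active stage.* Fix an active $(h,x)$ and drop the arguments. Since $e>0$, we have $p'_x\ne p_x$, so $0<\Gamma\le H$. Activity gives $\sigma^2\le12eH^2/\Gamma$. By the AM–GM inequality, for all $z\ge0$,
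$$2\sigma\sqrt z\le e/2+24H^2z/\Gamma.\tag{7}$$
Lemma 1 and (7) give
$$e\le50H^2I_x/\Gamma.\tag{8}$$
Both models are valid, so $e\le H\nu+(q'_x-q_x)U_{h+1}$ and $\mathbb V_{q_x}(U_{h+1})\le\sigma^2+H^2\nu/2$. Lemma 1 now gives
$$e\le H\nu+2\sqrt{(\sigma^2+H^2\nu/2)J_x}+HJ_x\le\tfrac32H\nu+2\sigma\sqrt{J_x}+2HJ_x.$$
Using (7) and $J_x\le3/n(x)$, we obtain
$$e\le3H\nu+52H^2J_x/\Gamma\le156\,\Gamma\,\theta(x).\tag{9}$$
Since $\Delta_h+\Gamma/H<12e$, condition (3) holds. So $x$ has at most $\chi(x)$ active stages, and $w(x)>0$ if it has any.

*Combining the bounds.* By (4), $d_h^\pi(x)\le G/\Gamma(x)$. Together with $G_x\le G$, (9) and (8) give
$$G_x\le156\min\{1,\chi(x)\theta(x)\}\,G,\qquad G_x\le\frac{50H^2d^\pi(x)I_x}{\Gamma(x)}.$$
Their product is $G_x^2\le0.078\,G\,w(x)d^\pi(x)I_x$. By Cauchy–Schwarz and Lemma 3,
$$\sum_xG_x\le\Big(0.078\,G\sum_{w(x)>0}\frac{w(x)d^\pi(x)}{\eta^0(x)}\sum_x\eta^0(x)I_x\Big)^{1/2}\le\sqrt{0.234}\;G<G/2.$$
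This contradicts (6). ∎

**Proof of Theorem 1.** It suffices to show $\overline R\le\sum_\pi\eta^0_\pi g(\pi)$.

*The good event.* Let $\mathcal E$ be the event that all of the following hold:

- Each average return in Step 1 is within $\xi$ of its mean.
- For each $\pi$, in Step 1 and in Step 3, the average count of each transition $(x,s')$ is within a factor $1\pm\xi/3$ of $d^\pi(x)p_x(s')$.
- $\hat q_x\ge(1-\xi)q_x$ whenever $n(x)>0$.

For large $K$, each average uses at least $\sqrt\ell$ samples, which are independent given the earlier steps. Counts with mean zero vanish almost surely. Hoeffding's inequality therefore gives $\mathbb P(\mathcal E^c)\le C_*\exp(-c_*\ell^{1/4})$.

On $\mathcal E$, for large $K$, we have $|\tilde g-g|\le2\xi$ and $\tilde\Pi=\Pi^*$. Moreover, $\tilde p$ and $\hat p$ are within a factor $1\pm\xi$ of $p$ on reachable pairs.

*The cost of Step 3.* The set $\mathcal C$ of valid models with $\Pi(p')\not\subseteq\Pi^*$ is compact. For an integer $B\ge1$, let $\eta^B=\eta^0+B\mathbf 1_{\Pi^*}$ and
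$$F_B(p',q')=\sum_x\eta^B(x)I_x+\sum_x\min\{n(x),B\}J_x.$$
These functions are lower semicontinuous and nondecreasing in $B$. A model in $\mathcal C$ either is confusing or differs from $p$ at a pair with $\Gamma(x)=0$. In the first case $\lim_BF_B>3$ by Lemma 4, and in the second the limit is infinite. So the increasing open sets $\{F_B>3+1/B\}$ cover $\mathcal C$, and one of them contains it.

Fix that $B$ and round $\eta^B$ up to the grid. On $\mathcal E$, Lemma 2 shows that the left side of (2) for this allocation is at least $(1-o(1))F_B-o(1)$, uniformly on $\mathcal C$. The allocation is therefore feasible for large $K$. The minimizer $\eta$ then satisfies
$$\sum_\pi\eta_\pi g(\pi)\le\sum_\pi\eta^0_\pi g(\pi)+C_*(M\xi+1/M)=\sum_\pi\eta^0_\pi g(\pi)+o(1).$$
Off $\mathcal E$, Step 3 costs at most $C_*M\ell$, which contributes $o(1)$ in expectation. Step 1 costs at most $C_*\sqrt\ell$.

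*The true model is retained.* Condition on Step 1, and fix a possible array of transition counts from Steps 2 and 3. The array determines $\hat p$, $\hat q$ and $Z(p,q)$. The probability of any data sequence with these counts is $e^{-Z(p,q)}$ times its probability when those two steps draw from $(\hat p,\hat q)$. So the array has probability at most $e^{-Z(p,q)}$. There are at most $(C_*M\ell)^{2S^2A}$ arrays, and hence $\mathbb P(Z(p,q)>2\ell)=o(1/K)$.

*The cost of Step 4.* On $\mathcal E$, we have $T_x\ge(1-\xi)\ell\sum_\pi\eta_\pi\tilde d^\pi(x)$ and $\hat p\ge(1-2\xi)\tilde p$ on reachable pairs. By (2) and Lemma 2, every model in $\mathcal C$ satisfies
$$Z/\ell\ge3(1-2\xi)^2-C_*M\,\mathrm{ent}(2\xi)>2$$
for large $K$. All arms in Step 4 are then optimal, and the step costs nothing.

For rewards in $[0,1]$ and arm gaps $\delta_i$, UCB1 has expected regret at most $\sum_{\delta_i>0}(8\ell/\delta_i+5\delta_i)$ over $K$ rounds (Auer et al., 2002, Theorem 1). We apply it to returns divided by $H$. Whenever the true model is retained, some arm is optimal, so the conditional cost of Step 4 is at most $C_*\ell$. Its expected cost is thus at most $C_*\ell\,\mathbb P(\mathcal E^c)+HK\cdot o(1/K)=o(1)$. ∎

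## Appendix B. Proof for Instance-Dependent Regret Lower Bound

**Lemma 5.** *Let the valid model $(p',q')$ differ from $(p,q)$ only at a pair $x$ with $\Gamma(x)\ge\Delta$. Suppose its optimal value is $V_1^*+\gamma$ with $\gamma>0$, and that $I_x$ and $J_x$, defined as in Lemma 4, are finite. Let $T_x$ be the total number of online visits to $x$. Every uniformly good algorithm satisfies*
$$\mathbb E[T_x]\,I_x+N_xJ_x\ge(1-o(1))\log K.$$

*Proof.* A policy $\pi$ visits $x$ with probability at most $g(\pi)/\Delta$. Hence $V_1^{p',\pi}\le V_1^*+Hg(\pi)/\Delta$. The regrets $R$ and $R'$ of any policy sequence in the two models therefore satisfy $R'+HR/\Delta\ge\gamma K$.

Let $E=\{R'\ge\gamma K/2\}$. By Markov's inequality, $\mathbb P(E^c)+\mathbb P'(E)=o(K^{\alpha-1})$ for every $\alpha>0$. The Bretagnolle–Huber inequality says that this sum is at least $\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb P')=\mathbb E[T_x]I_x+N_xJ_x$. ∎

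**Conventions.** Here and in Appendix C, rewards are listed after subtracting $1/2$, which changes no gap. We write $V_{[t]}$ for the resulting optimal value with $t$ steps remaining. Listed rewards lie in $[-1/4,1/4]$.

Each unlisted action copies the first listed action of its state, with reward lower by $\Delta$. Its gap is therefore always at least $\Delta$. Unused states are absorbing and unreachable. The states $s_+$ and $s_-$ are absorbing with rewards $\pm1/4$, so $V_{[t]}(s_\pm)=\pm t/4$. Finally, $S'=\lceil S/5\rceil$ and $q=p$.

**Proof of Theorem 3.** We first prove part 1 for $10^4/H\le\theta\le616$. Larger $\theta$ is covered by part 2. Put
$$m=\lceil616/\theta\rceil,\qquad B=\min\{A-1,\ \kappa\lfloor H/(8m)\rfloor\},\qquad J=\lceil B/\kappa\rceil.$$
Then $m\le1232/\theta\le H/8$, and $B=\Omega(\min\{A,\kappa H\theta\})$.

The instance uses a waiting state, as in Domingues et al. (2021), and self-loops, as in Azar et al. (2013). We add two deterministic chains. They make different loops optimal in different time windows while keeping every positive gap at least $\Delta$.

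*Time windows.* For $1\le j\le J$, let
$$t_j=\lceil H/2\rceil+(2j-1)m,\qquad\phi_j(t)=2\Delta\big(1-|t-t_j|/m\big)_+,\qquad W_j=\{t\in\mathbb Z:|t-t_j|\le m/2\}.$$
The $\phi_j$ have disjoint supports, and $t_J+m\le H-3$. Each $W_j$ has at least $m$ elements, and $\phi_j(t)\ge\Delta$ exactly when $t\in W_j$.

Let $\phi=\sum_j\phi_j$ and $W=\bigcup_jW_j$. Starting from $v_0=0$, define
$$v_{t+1}=(1-1/m)v_t+\phi(t)+\Delta\mathbf 1\{t\notin W\},\qquad f_{t+1}=v_{t+1}-\Delta\mathbf 1\{t\in W\}.$$
The term $\phi(t)+\Delta\mathbf 1\{t\notin W\}$ lies in $[0,2\Delta]$. Hence $0\le v_t\le2m\Delta$, $|v_{t+1}-v_t|\le2\Delta$ and $|f_{t+1}-f_t|\le3\Delta$. Also $f_1=\Delta$.

*Hard instances.*

- *First chain.* It has $H$ states, and the last is absorbing. Among the $2m$ states preceding the last, the first $m$ have reward $4\Delta$ and the next $m$ have reward $-4\Delta$. All other rewards are zero. Let $z_j$ be its state number $H-m-t_j$. Then $V_{[t]}(z_j)=2m\phi_j(t)$.
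- *Second chain.* It has $H-1$ states, and the last is absorbing. Its $t$-th state has reward $f_{t+1}-f_t$.
- *Loop states $y_0,\dots,y_{S'}$.* The first action, *exit*, has reward $f_1$ and moves to the start of the second chain. There are also $B$ *loop* actions with reward zero, divided into $J$ nonempty groups of size at most $\kappa$. A loop in group $j$ stays in place with probability $1-1/m$. It moves to $z_j$ with probability $1/(2m)$, and to each of $s_\pm$ with probability $1/(4m)$.
- *Decision states $u_1,\dots,u_{S'}$.* At $u_i$, the first action has reward $\Delta$ and moves to $y_0$. The second, *enter*, has reward zero and moves to $y_i$.
- *Initial state.* It has reward zero. It stays in place with probability $1-1/H$ and otherwise moves to a uniformly random $u_i$.

This uses $2S'+2H+3\le S$ states.

*Gaps.* We claim that $V_{[t]}(y_i)=v_t$. Assume this for $t$. With $t+1$ steps remaining, exit has value $f_{t+1}$, and a loop in group $j$ has value $(1-1/m)v_t+\phi_j(t)$.

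If $t\in W_j$, the loops of group $j$ attain $v_{t+1}$, and every other action is worse by at least $\Delta$. If $t\notin W$, exit attains $v_{t+1}$, and every other action is worse by at least $\Delta$. This proves the claim. It also shows that enter has gap exactly $\Delta$. So the instance lies in $\mathcal G(\Delta,\kappa)$.

*Alternative instances.* Fix $x=(y_i,a)$, where $i\ge1$ and $a$ is a loop in group $j$. Then $\Gamma(x)\ge\Delta$. Obtain $p'_x$ by moving mass $\epsilon=8\Delta/(mH)$ from $s_-$ to $s_+$.

Let $t^*=\max W_j$. Consider the policy that enters when it is at $u_i$ with $t^*+2$ steps remaining, an event of positive probability. Otherwise it acts optimally for $p$, using $a$ throughout window $j$. Given entry, the change from $p$ to $p'$ raises its value by at least
$$\epsilon\,\frac H4\sum_{l=0}^{m-1}(1-1/m)^l\ge2(1-1/e)\Delta>\Delta.$$
This exceeds the cost of entering, so the optimal value under $p'$ exceeds $V_1^*$. Since $4m\epsilon=32\Delta/H\le1/16$, we also have
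$$I_x=-\frac1{4m}\log\big(1-(4m\epsilon)^2\big)\le\frac{300\Delta^2}{mH^2}.$$

*Choice of the source.* Since $m\theta\ge616$, one of two cases holds.

- If $mH\nu/\Delta\ge16$, then $\|p'_x-p_x\|_1=2\epsilon\le\nu$. Take $q'=q$, so that $J_x=0$.
- If $mH^2/(n\Delta^2)\ge600$, take $q'=p'$. Then $N_xJ_x\le(1/2+o(1))\log K$.

In both cases $(p',q')$ is valid, and Lemma 5 gives
$$\mathbb E[T_x]\ge(1-o(1))\frac{mH^2}{600\Delta^2}\log K.\tag{10}$$

*From visits to regret.* Each use of enter costs $\Delta$. It leads to at most $m$ loop plays in expectation, because each loop play leaves $y_i$ permanently with probability $1/m$. Summing (10) over the $S'B$ pairs gives
$$\underline R\ge\frac{S'BH^2}{600\Delta},$$
which proves part 1.

*Part 2.* Start uniformly on $u_1,\dots,u_{S'}$. Every action there moves to $s_+$ or $s_-$ with equal probability. The first action has reward $\Delta$ and the others have reward zero, so the instance lies in $\mathcal G(\Delta,1)$.

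At a suboptimal pair $x=(u_i,a)$, move mass $\epsilon=8\Delta/H$ from $s_-$ to $s_+$. This gains $\epsilon(H-1)/2>\Delta$, and $I_x=-\frac12\log(1-4\epsilon^2)\le300\Delta^2/H^2$. Since $\theta\ge616$, the same choice of source gives (10) with $m=1$. Each visit costs $\Delta$, so $\underline R\ge S'(A-1)H^2/(600\Delta)$. ∎

## Appendix C. Proof for the MIN-UCB-VI Lower Bound

*Hard instance.* Let $J=\min\{A,\lfloor H/4\rfloor\}$, and take indices modulo $J$. Put $\psi_0=2H\Delta\le1/4$ and $\psi_j=0$ otherwise. A state $z_j$ has reward $\psi_{j-1}-\psi_j$ and moves to $z_{j-1}$, so $V_{[t]}(z_j)=\psi_{j-t}-\psi_j$.

Each of $y_0,\dots,y_{S'}$ has $J$ loops. Loop $j$ has reward $\psi_j/(2H)-\Delta$ and stays in place with probability $1-1/H$. It moves to $z_j$ with probability $1/(2H)$, and to each of $s_\pm$ with probability $1/(4H)$. The states $u_i$ are as in part 1 of Appendix B, and the initial state is uniform on them.

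With $t+1$ steps remaining, loop $j$ has value $(1-1/H)V_{[t]}(y_i)-\Delta\mathbf 1\{j\not\equiv t\}$. So $V_{[t]}(y_i)=0$, loop $t\bmod J$ is uniquely optimal, and the instance lies in $\mathcal G(\Delta,1)$.

*A lower bound on the estimates.* Let $\mathcal E$ be the event that, for every pair and all $1\le T\le KH$, the empirical distribution of its first $T$ target samples is within $L^{1/4}/\sqrt T$ of the truth in $\ell_1$. We also require the same bound for its $N_x$ source samples. Hoeffding's maximal inequality on dyadic ranges of $T$ gives $\mathbb P(\mathcal E^c)\le C_*L\exp(-c_*\sqrt L)=o(1)$.

Set $\gamma=60\Delta/H\le1/40$ and $\lambda=c_1^2H/(512\gamma^2)$. Call a pair *thin* if its final online count is at most $\lambda L$.

On $\mathcal E$, the pooled kernel has error at most $2L^{1/4}/\sqrt{N_x}=o(1)$. The online estimate of $Q$ is at least $H$ when $T\le c_2L$, and otherwise the online kernel has error $o(1)$. Therefore, uniformly in $k,h,x$,
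$$Q_h^k(x)\ge\min\{H,\ r(x)+p_xV^k_{h+1}+\beta\}-o(1).\tag{11}$$
Here we may always take $\beta=0$. Since $N_x/L\to\infty$, for thin pairs we may take
$$\beta=\min\Big\{H\nu,\ c_1\sqrt{\mathbb V_{p_x}(V^k_{h+1})/\lambda}\Big\}.$$

Fix $k$, and let $D_t(s)$ be the excess of $V^k$ over $V^*$ at $s$ with $t$ steps remaining. By (11) and induction, $D_t\ge-o(1)$. The true value of $y_i$, in the original rewards, is at most $H/2$. Applying (11) to the optimal loop gives
$$D_{t+1}(y_i)\ge\min\Big\{\frac H2,\ \Big(1-\frac1H\Big)D_t(y_i)+\frac{D_t(s_-)}{4H}+\beta\Big\}-o(1).\tag{12}$$

Suppose $t\ge H/2$ and this loop is thin. If $D_t(s_-)\ge H/10$, then $D_t(s_-)/(4H)\ge\gamma$. Otherwise, for large $K$, the estimated values of $s_+$ and $s_-$ differ by at least $H/8$. The variance is then at least $H/512$, so $\beta\ge\gamma$. In both cases,
$$D_t(s_-)/(4H)+\beta\ge\gamma-o(1).\tag{13}$$

*Too few plays keep the estimate high.* Let $\mathcal F_i$ be the event that the $J$ loops at $y_i$ are played at most $J\lambda L/2$ times in total. On $\mathcal F_i$, at least half of them are thin.

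The range $H/2\le t\le H-2$ contains at least $3H/8$ integers, and hence at least $3H/(16J)$ complete periods. So (13) applies to at least $3H/32$ values of $t$. The accumulated gains in (12) that we count total at most $H\gamma<H/2$, so the cap does not affect them. Since $(1-1/H)^{H/2}\ge1/2$, for large $K$ we get
$$D_{H-1}(y_i)\ge\frac{3H\gamma}{64}-o(1)\ge2\Delta.$$
Applying (11) to enter, we conclude that on $\mathcal E\cap\mathcal F_i$,
$$\rho V_1^k-V_1^*\ge\frac{\Delta}{2S'}\quad\text{for every }k\le K.\tag{14}$$

*The estimate cannot stay high.* Since $\pi^k$ is greedy,
$$\rho V_1^k-V_1^*\le\rho V_1^k-V_1^{p,\pi^k}=\sum_{h,x}d_h^{\pi^k}(x)\big[Q_h^k(x)-r(x)-p_xV_{h+1}^k\big].$$
On $\mathcal E$, each bracket is at most $C_*L/\sqrt{\max\{1,T^k_x\}}$, where $T_x^k$ is the count before episode $k$. Along every run, the sum of $1/\sqrt{\max\{1,T^k_x\}}$ over all visits is at most $C_*\sqrt K$. Summing (14) over $k$ and taking expectations gives
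$$\mathbb P(\mathcal E\cap\mathcal F_i)\,\frac{K\Delta}{2S'}\le C_*L\sqrt K.$$
Hence $\mathbb P(\mathcal F_i)=o(1)$ for each $i\ge1$.

Each use of enter costs $\Delta$ and yields at most $H$ loop plays. Since $L\ge\log K$,
$$\underline R\ge\frac{\Delta S'J\lambda}{2H}=\Omega\Big(c_1^2\,\frac{SH^2}{\Delta}\min\{A,H\}\Big).\qquad∎$$
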